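# ε-Entropy of Lipschitz classes in $L^p$-spaces via means over cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Kamont's theorem on the order of the ε-entropy of Lipschitz classes in $L^p(\mathbb R^d)$, $1\le p<\infty$, with tail function $O(\lambda^{-\gamma})$. It covers moduli of smoothness of every order $m$, all exponents $0<\alpha<m$ and $\gamma>0$, and the corresponding classes on the unit cube. Whatever the smoothness, the upper estimate uses only the mean values of a function over small cubes. No splines, wavelets, or direct and inverse approximation theorems are needed.

*Mathematics Subject Classification*: 41A46, 41A63, 46E30.

## 1. Introduction

We begin with the quantities to be estimated. For a subset $F$ of a metric space, let $\mathcal N_\varepsilon(F)$ be the least number of sets of diameter at most $2\varepsilon$ needed to cover $F$. The *ε-entropy* of $F$ is $\mathcal H_\varepsilon(F)=\ln\mathcal N_\varepsilon(F)$ (see [8]). It is monotone with respect to inclusion.

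Fix $d,m\in\mathbb N$ and $1\le p<\infty$, and write $\mathbb I=[0,1]$, $Z_\lambda=[-\lambda,\lambda]^d$. Let $Q$ be either $\mathbb R^d$ or a cube with edges parallel to the axes, and put $Q(u)=\{x\in Q:x+u\in Q\}$. The differences and the *modulus of smoothness* of order $m$ of $f\in L^p(Q)$ are
$$\Delta_u^mf(x)=\sum_{i=0}^m(-1)^{m+i}\binom mi f(x+iu),\qquad \omega_{m,p}(f,\delta)=\sup_{\|u\|\le\delta}\|\Delta^m_uf\|_{L^p(Q(mu))},$$
where $\|u\|$ is the Euclidean norm. The modulus is a seminorm in $f$, and it does not increase when $f$ is restricted to a smaller cube. The *tail function* of $f\in L^p(\mathbb R^d)$ is $\Phi_p(f,\lambda)=\|f\|_{L^p(\mathbb R^d\setminus Z_\lambda)}$.

For $0<\alpha<m$ and $\gamma,C>0$ consider the classes
$$A(p,d,m,\alpha,C)=\{f\in L^p(\mathbb I^d):\|f\|_p\le C,\ \omega_{m,p}(f,\delta)\le C\delta^\alpha\text{ for }0<\delta\le1/m\},$$
$$\begin{aligned}U(p,d,m,\alpha,\gamma,C)=\{f\in L^p(\mathbb R^d):\ &\|f\|_p\le C,\ \omega_{m,p}(f,\delta)\le C\delta^\alpha\text{ for }\delta>0,\\ &\Phi_p(f,\lambda)\le C\lambda^{-\gamma}\text{ for }\lambda>0\}.\end{aligned}$$
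We shall prove that for $0<\varepsilon\le C\varepsilon_0$,
$$a_1(C/\varepsilon)^{d/\alpha}\le\mathcal H_\varepsilon(A(p,d,m,\alpha,C))\le a_2(C/\varepsilon)^{d/\alpha},\tag{1.1}$$
$$k_1(C/\varepsilon)^{d(1/\alpha+1/\gamma)}\le\mathcal H_\varepsilon(U(p,d,m,\alpha,\gamma,C))\le k_2(C/\varepsilon)^{d(1/\alpha+1/\gamma)},\tag{1.2}$$
with positive constants $a_1,a_2,k_1,k_2,\varepsilon_0$ that depend on neither $C$ nor $\varepsilon$.

Estimate (1.2) is the main theorem of A. Kamont's paper ([7], Theorem 3.1). Estimate (1.1) is Corollary 2.10 there, and results of its kind go back to Kolmogorov and Tikhomirov [8] and Lorentz [9]. The proof in [7] uses biorthogonal spline systems on the cube, direct and inverse theorems for them, cardinal splines on $\mathbb R^d$, and Lorentz's theorem on the entropy of approximation sets. Related estimates were obtained by piecewise polynomial approximation in [1], and within the theory of weighted Besov spaces in [5].

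These methods approximate functions to an order that matches their smoothness. The simplification here is to leave that step out. Let $Pf$ be the step function formed from the means of $f$ over cubes whose edge is a small fixed multiple of $\delta$. For $\alpha>1$ it is too crude an approximation to $f$. Nevertheless, for every $m$,
$$\|f-g\|_p\le K\big(\|Pf-Pg\|_p+\omega_{m,p}(f-g,\delta)\big)$$
on a cube (Lemma 2.1). Thus the means *distinguish* members of the class to within $O(\delta^\alpha)$, and this is all that a covering argument requires.

The closest earlier argument is the proof of the Kolmogorov–Riesz compactness theorem by Hanche-Olsen and Holden ([6], Lemma 1 and Theorem 5). It pulls coverings back by the same operator $P$, and essentially contains the case $m=1$ of Lemma 2.1. Averaging $\Delta_u^mf$ over $u$ is the classical device of Steklov means (cf. [4]). The refinement of coverings in Lemma 2.5 is a form of the standard argument behind the inequalities of Lorentz [9] and Carl [2]; see [3] for a version with Lipschitz maps. The lower estimates use the usual disjoint bumps and comparison of volumes (cf. [5], [8]). What this note contributes is the direct proof of Lemma 2.1 for all $m$ and its use in place of approximation theorems.

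Apart from the inequalities of Hölder and Minkowski, we need only the following familiar fact.

**LEMMA 1.3.** *In a real normed space of dimension $N$, a ball of radius $r$ can be covered by at most $(1+2r/\varrho)^N$ balls of radius $\varrho$.*

*Proof.* Take points of the ball at mutual distances greater than $\varrho$. The balls of radius $\varrho/2$ around them are disjoint and lie in a ball of radius $r+\varrho/2$. By comparing volumes, there are at most $(1+2r/\varrho)^N$ such points. A maximal system of them provides the centres. ∎

Throughout, functions are real-valued, balls are closed, and $|E|$ is the Lebesgue measure of $E$. We write $A$ and $U$ for the two classes with $C=1$. The general classes are $CA$ and $CU$, and $\mathcal H_\varepsilon(CF)=\mathcal H_{\varepsilon/C}(F)$, so only $C=1$ has to be considered.

## 2. The order of $\mathcal H_\varepsilon(A(p,d,m,\alpha,C))$

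This section contains three lemmas, which serve for both classes. The first two give the upper estimates and the third gives the lower ones.

**LEMMA 2.1.** *Let $1\le p<\infty$ and $d,m\in\mathbb N$. There is $K=K(d,m)\ge1$ with the following property. For every cube $Q$ of edge $L$ and every $0<\delta\le L$ there is a linear operator $P$ on $L^p(Q)$ such that $\|P\|\le1$, $\operatorname{rank}P\le K(L/\delta)^d$ and*
$$\|f\|_p\le K\big(\|Pf\|_p+\omega_{m,p}(f,\delta)\big)\quad\text{for }f\in L^p(Q).\tag{2.2}$$

*Proof.* We may take $Q=[0,L]^d$. Put
$$h=\frac{\delta}{2md},\qquad\theta=\frac1{2^{m+d+3}d},\qquad K=\Big(\frac{4md}\theta\Big)^d.$$
Divide $Q$ into $\lceil L/(\theta h)\rceil^d\le K(L/\delta)^d$ equal cubes, called *cells*. Their edges are at most $\theta h$. On each cell let $Pf$ be the mean of $f$ over that cell. Hölder's inequality gives $\|P\|\le1$.

Fix $f$, and let $\|\cdot\|'$ be the norm of $L^p(Q')$, where $Q'=[0,L/2]^d$. The reflections $x_j\mapsto L-x_j$ preserve every term of (2.2), and the $2^d$ reflected copies of $Q'$ cover $Q$. We may therefore assume that $\|f\|'\ge2^{-d}\|f\|_p$.

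For $x\in Q'$ and $1\le i\le m$ the cube $x+ih\mathbb I^d$ lies in $Q$. The mean of $f$ over it is
$$S_if(x)=\int_{\mathbb I^d}f(x+ihv)\,dv.$$
Integrating the definition of $\Delta^m_{hv}f(x)$ over $v\in\mathbb I^d$, we get
$$f(x)=(-1)^m\int_{\mathbb I^d}\Delta^m_{hv}f(x)\,dv-\sum_{i=1}^m(-1)^i\binom miS_if(x).$$
Since $\|hv\|\le\delta$, Minkowski's integral inequality yields
$$2^{-d}\|f\|_p\le\|f\|'\le\omega_{m,p}(f,\delta)+2^m\max_{1\le i\le m}\|S_if\|'.\tag{2.3}$$

Write $f=Pf+g$. The integral of $g$ over each cell is zero, so the cells contained in $x+ih\mathbb I^d$ contribute nothing to $S_ig(x)$. These cells cover all the points $x+ihv$ with $v\in[\theta,1-\theta]^d$. Hence
$$|S_ig(x)|\le\int_E|g(x+ihv)|\,dv,\quad\text{where }E=\mathbb I^d\setminus[\theta,1-\theta]^d.$$
As $|E|\le2d\theta$ and $\|g\|_p\le2\|f\|_p$, Minkowski's inequality now gives
$$\|S_if\|'\le\|S_iPf\|'+\|S_ig\|'\le\|Pf\|_p+4d\theta\|f\|_p.\tag{2.4}$$
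Insert (2.4) into (2.3). Since $2^m\cdot4d\theta=2^{-d-1}$, the multiple of $\|f\|_p$ on the right can be moved to the left:
$$2^{-d-1}\|f\|_p\le\omega_{m,p}(f,\delta)+2^m\|Pf\|_p.$$
This proves (2.2), because $K\ge2^{m+d+1}$. ∎

**LEMMA 2.5.** *Let $F$ be a subset of the unit ball of a real normed space $X$, and let $K,b,s>0$. Suppose that for each $0<\varepsilon<1$ there is a linear map $P$ from $X$ to a normed space such that $\|P\|\le1$, $\operatorname{rank}P\le b\varepsilon^{-s}$ and*
$$\|f-g\|\le K\|Pf-Pg\|+\varepsilon\quad\text{for }f,g\in F.\tag{2.6}$$
*Then*
$$\mathcal H_\varepsilon(F)\le\frac{b\ln(1+16K)}{1-2^{-s}}\,\varepsilon^{-s}\quad\text{for }\varepsilon>0.$$

*Proof.* Let $0<\varepsilon<1$, and let $V\subset F$ have diameter at most $4\varepsilon$. Then $P(V)$ lies in a ball of radius $4\varepsilon$ in the range of $P$. By Lemma 1.3 it is covered by at most $(1+16K)^{\operatorname{rank}P}$ balls of radius $\varepsilon/(2K)$. By (2.6), the preimage in $V$ of each of these balls has diameter at most $2\varepsilon$. Subdividing in this way every member of a covering of $F$, we obtain
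$$\mathcal H_\varepsilon(F)\le\mathcal H_{2\varepsilon}(F)+b\varepsilon^{-s}\ln(1+16K).$$
Also $\mathcal H_\varepsilon(F)=0$ for $\varepsilon\ge1$. It remains to iterate and sum the geometric series. ∎

**LEMMA 2.7.** *Let $1\le p<\infty$, $d,m\in\mathbb N$ and $0<\alpha<m$. There are $c>0$ and $0<\varepsilon_0\le1/8$, depending only on these parameters, with the following property. For $R\ge1$ and $0<\varepsilon\le\varepsilon_0$ there is a set $G\subset L^p(\mathbb R^d)$ of nonnegative functions vanishing outside $[0,R]^d$ such that $\mathcal H_\varepsilon(G)\ge cR^d\varepsilon^{-d/\alpha}$ and*
$$\|f\|_p\le8\varepsilon,\qquad\omega_{m,p}(f,\delta)\le\delta^\alpha\quad\text{for }f\in G,\ \delta>0.\tag{2.8}$$

*Proof.* Fix a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^d$. Write $\partial_u=u\cdot\nabla$, and choose $B\ge2^m$ so that $\|\partial_u^m\varphi\|_p\le B\|u\|^m\|\varphi\|_p$ for all $u\in\mathbb R^d$. Put
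$$\varepsilon_0=\frac1{8B},\qquad h=(8B\varepsilon)^{1/\alpha}\le1,\qquad n=\lfloor R/h\rfloor\ge\frac R{2h}.$$
The $N=n^d$ functions $\varphi(x/h-\mathbf j)$, $\mathbf j\in\{0,\ldots,n-1\}^d$, have disjoint supports contained in $[0,R]^d$. Let $X$ be their span, with the $L^p$-norm, and let
$$G=\{f\in X:f\ge0,\ \|f\|_p\le8\varepsilon\}.$$

Since the supports are disjoint, $\|\partial_u^mf\|_p\le B(\|u\|/h)^m\|f\|_p$ for $f\in X$. The formula
$$\Delta_u^mf(x)=\int_{\mathbb I^m}(\partial_u^mf)(x+(t_1+\ldots+t_m)u)\,dt$$
shows that $\|\Delta_u^mf\|_p\le\|\partial_u^mf\|_p$, and trivially $\|\Delta_u^mf\|_p\le2^m\|f\|_p$. Thus for $f\in G$,
$$\omega_{m,p}(f,\delta)\le8B\varepsilon\min(1,(\delta/h)^m)\le8B\varepsilon(\delta/h)^\alpha=\delta^\alpha.$$

Normalize volume in $X$ so that the unit ball has volume 1. Changing the signs of coefficients preserves both norm and volume, so $G$ has volume $2^{-N}(8\varepsilon)^N=(4\varepsilon)^N$. A subset of $G$ of diameter at most $2\varepsilon$ lies in a ball of volume $(2\varepsilon)^N$. Hence $\mathcal N_\varepsilon(G)\ge2^N$, and we can take $c=2^{-d}(8B)^{-d/\alpha}\ln2$. ∎

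**COROLLARY 2.9.** *Let $1\le p<\infty$, $d,m\in\mathbb N$ and $0<\alpha<m$. Then* (1.1) *holds for all $C>0$ and $0<\varepsilon\le C\varepsilon_0$, with $a_1,a_2,\varepsilon_0>0$ depending only on $p,d,m,\alpha$.*

*Proof.* For $0<\varepsilon<1$ apply Lemma 2.1 with $Q=\mathbb I^d$ and $\delta=m^{-1}(\varepsilon/(2K))^{1/\alpha}\le 1/m$. For $f,g\in A$ we have $K\omega_{m,p}(f-g,\delta)\le2K\delta^\alpha\le\varepsilon$, so (2.6) holds. The rank of $P$ is at most $K\delta^{-d}$, a constant multiple of $\varepsilon^{-d/\alpha}$. Lemma 2.5 gives the upper estimate.

For the lower estimate take $R=1$ in Lemma 2.7. Restriction to $\mathbb I^d$ maps $G$ isometrically into $A$. ∎

## 3. The order of $\mathcal H_\varepsilon(U(p,d,m,\alpha,\gamma,C))$

On $\mathbb R^d$ we apply the same lemmas to a cube whose edge is of order $\varepsilon^{-1/\gamma}$.

**THEOREM 3.1** (Kamont [7]). *Let $1\le p<\infty$, $d,m\in\mathbb N$, $0<\alpha<m$ and $\gamma>0$. Then*
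$$k_1(C/\varepsilon)^{d(1/\alpha+1/\gamma)}\le\mathcal H_\varepsilon(U(p,d,m,\alpha,\gamma,C))\le k_2(C/\varepsilon)^{d(1/\alpha+1/\gamma)}$$
*for all $C>0$ and $0<\varepsilon\le C\varepsilon_0$, with $k_1,k_2,\varepsilon_0>0$ depending only on $p,d,m,\alpha,\gamma$.*

*Proof. Upper estimate.* Let $K$ be the constant of Lemma 2.1. For $0<\varepsilon<1$ put
$$R=(4/\varepsilon)^{1/\gamma}\ge1,\qquad\delta=(\varepsilon/(4K))^{1/\alpha}\le1.$$
Let $P$ be restriction to $Z_R$ followed by the operator of Lemma 2.1 for $Q=Z_R$. Then $\|P\|\le1$ and
$$\operatorname{rank}P\le K(2R/\delta)^d=b\,\varepsilon^{-d(1/\alpha+1/\gamma)},$$
where $b$ depends only on $d,m,\alpha,\gamma$. For $f,g\in U$, inequality (2.2) gives
$$\begin{aligned}\|f-g\|_p&\le\|f-g\|_{L^p(Z_R)}+\Phi_p(f-g,R)\\&\le K\|Pf-Pg\|_p+2K\delta^\alpha+2R^{-\gamma}=K\|Pf-Pg\|_p+\varepsilon.\end{aligned}$$
The estimate follows from Lemma 2.5 with $s=d(1/\alpha+1/\gamma)$.

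*Lower estimate.* For $0<\varepsilon\le\varepsilon_0$ take the set $G$ of Lemma 2.7 with $R=(8\varepsilon)^{-1/\gamma}\ge1$. If $f\in G$, then $\Phi_p(f,\lambda)=0$ for $\lambda\ge R$, while for $0<\lambda<R$,
$$\Phi_p(f,\lambda)\le\|f\|_p\le8\varepsilon=R^{-\gamma}\le\lambda^{-\gamma}.$$
Together with (2.8) and $8\varepsilon\le1$, this shows that $G\subset U$. Therefore
$$\mathcal H_\varepsilon(U)\ge cR^d\varepsilon^{-d/\alpha}=8^{-d/\gamma}c\,\varepsilon^{-d(1/\alpha+1/\gamma)}.\qquad∎$$

Both lower estimates used only nonnegative functions, and the upper estimates pass to subsets. We have therefore also proved the following.

**COROLLARY 3.2.** *Corollary 2.9 and Theorem 3.1 remain true, under the same assumptions, when each class is replaced by the set of its nonnegative members.*

In [7] this is obtained by separate arguments for $m=1$ on the cube (Corollary 2.11) and for $m=1,2$ on $\mathbb R^d$ (Corollary 3.17 and Lemma 3.24).
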